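# The Q Method for Second-Order Cone Programming Can Converge Sublinearly

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze the Q method of Alizadeh and Xia on an explicit strictly feasible problem with $n\ge3$ cones of dimension three. From every starting point with small duality gap in the method's neighborhood, and for every permitted choice of step sizes, it takes $\Theta(\epsilon^{-(1-2^{2-n})})$ iterations to reach accuracy $\epsilon$. On any problem, it stops in $O(1/\epsilon)$ iterations if the eigenvalues stay ordered and relatively separated, and the example shows that the exponent 1 is best possible. For arbitrary centering parameters in the same neighborhood, the best exponent on the example is exactly half as large. Without the neighborhood, some runs still need $2^{n-3}\log_2(1/\epsilon)$ iterations.

**Key words.** Second-order cone programming, Q method, infeasible interior point method, iteration complexity, lower bound.

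## 1 Introduction

The Q method was introduced for semidefinite programming by Alizadeh, Haeberly and Overton [1]. It applies Newton's method to the eigenvalues and the common eigenvectors of the primal and dual variables. Alizadeh and Xia extended it to second-order cone programming (SOCP) [2, 12] and to symmetric cones [3], and safeguarded it with the neighborhood of Kojima, Megiddo and Mizuno [6]. Their convergence theorems [2, Theorems 4.1 and 5.1] assert finite termination under certain conditions, but give no rate. In linear programming, this safeguard leads to polynomial bounds from suitable starting points [7, 13]. Similar bounds hold over symmetric cones when the variables are updated linearly [9]. Commuting iterates are also compatible with polynomial complexity, as the geodesic method of Permenter [8] shows. So one might expect the algorithms of [2] to need $O(\log(1/\epsilon))$ iterations.

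We prove that they do not, and we find the correct order. To our knowledge, no iteration lower bound has been published for them. The example is the usual SOCP formulation, with $n$ cones, of minimizing $t^{2^{n-1}}$ over $t\ge0$. Near its solution the method converges, but the number of iterations is $\Theta(\epsilon^{-(1-2^{2-n})})$. For $t^4$ this is already $\Theta(\epsilon^{-1/2})$. The lower bound allows different primal and dual step sizes, and it holds even if an oracle chooses the new eigenvectors.

Chains of squares are the standard examples of slowly converging central paths; see [5, Example 3.3], [4] and [10]. They do not affect the polynomial bounds of ordinary interior point methods. What slows the Q method is that, in eigenvalue coordinates, the linear constraints imply a quadratic equation, and the second-order errors in that equation all have one sign. This differs from the phenomenon of Wächter and Biegler [11], where linearized constraints prevent convergence altogether.

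There are six more sections. We describe the algorithm and the example in § 2 and estimate the Newton direction in § 3. The $O(1/\epsilon)$ bound for separated eigenvalues is in § 4. The lower bounds are in § 5, including an exponential one for nondegenerate, strictly complementary problems. Two modified methods are treated in § 6, and § 7 concludes.

### Notations

Subscripts $j$ number the blocks, $k$ counts iterations, and a prime marks the next iterate. Semicolons concatenate column vectors, and $x=(x_0;\bar x)$. Norms without subscripts are Euclidean or Frobenius. We write $\Lambda=\operatorname{Diag}\lambda$ and $\Omega=\operatorname{Diag}\omega$.

The letters $c,C$ denote positive constants, and $u\asymp v$ means $cv\le u\le Cv$. Unless stated otherwise, constants depend only on $A$, $n$, the parameters of the algorithm, and the number $\Gamma$ of §§ 2.1. "Small" means below such a constant. The symbol $o(\cdot)$ is uniform as the duality gap tends to zero.

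Let $\mathcal K$ be a product of $n$ cones $\{x:x_0\ge\|\bar x\|\}$ of dimension at least three, and let $A$ have full row rank. The primal-dual pair is

$$\min\{\mathbf c^Tx: Ax=\mathbf b,\ x\in\mathcal K\},\qquad \max\{\mathbf b^Ty: A^Ty+z=\mathbf c,\ z\in\mathcal K\}.$$

## 2 Basic Properties

We recall the method in §§ 2.1 and introduce the example in §§ 2.2.

### 2.1 The Algorithm

A *point* $w$ consists of positive vectors $\lambda,\omega\in\mathbb R^{2n}$, a vector $y$, and unit vectors $q_1,\dots,q_n$. It represents

$$x_j=\Big(\tfrac{\lambda_{j1}+\lambda_{j2}}2;\ d_jq_j\Big),\quad z_j=\Big(\tfrac{\omega_{j1}+\omega_{j2}}2;\ -e_jq_j\Big),\quad d_j=\tfrac{\lambda_{j1}-\lambda_{j2}}2,\quad e_j=\tfrac{\omega_{j2}-\omega_{j1}}2. \tag{1}$$

Exchanging the labels 1, 2 and reversing $q_j$ changes nothing, so we always take $\lambda_{j1}\ge\lambda_{j2}$. The gap and the residuals are

$$g=\lambda^T\omega,\qquad r_p=\mathbf b-Ax,\qquad r_d=\mathbf c-A^Ty-z.$$

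A *direction* is a tuple $(\Delta\lambda,\Delta\omega,\Delta y,\Delta q)$ with $\Delta q_j\perp q_j$. For any function $f$ of the point, $\Delta f$ denotes its derivative in that direction. The Newton system of [2] is

$$A\Delta x=r_p,\qquad A^T\Delta y+\Delta z=r_d, \tag{2}$$

$$\Omega\Delta\lambda+\Lambda\Delta\omega=\mu\mathbf 1-\Lambda\omega. \tag{3}$$

A step with sizes $\alpha,\beta,\gamma$ moves to $\lambda+\alpha\Delta\lambda$, $\omega+\beta\Delta\omega$, $y+\beta\Delta y$, and turns $q_j$ toward $\Delta q_j$ by the angle $\psi(\gamma\|\Delta q_j\|)$. Here $\psi(u)$ is $u$ for the exponential map, $2\arctan(u/2)$ for the Cayley transformation, and $\arctan u$ for the modified method of [2, § 7].

Algorithm 1 of [2] has parameters $0<\sigma_1<\sigma_2<\sigma_3<1$, $0<\gamma_c<1$ and $\gamma_p,\gamma_d,\Upsilon>0$. We give its three tolerances a common small value $\epsilon$. It sets $\mu=\sigma_1g/2n$ and stays in the neighborhood $\mathcal N$ defined by

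$$\lambda_{ji}\omega_{ji}\ge\gamma_c\frac g{2n},\qquad \|r_p\|\le\max(g/\gamma_p,\epsilon),\qquad \|r_d\|\le\max(g/\gamma_d,\epsilon).$$

Let $\hat\alpha\le1$ be the largest number such that all common step sizes $\alpha=\beta=\gamma\le\hat\alpha$ give points of $\mathcal N$ with gap at most $(1-\alpha(1-\sigma_2))g$. The algorithm may use any $\alpha,\beta,\gamma\in(0,1]$ for which

$$w'\in\mathcal N,\qquad g'\le(1-\hat\alpha(1-\sigma_3))g. \tag{4}$$

It stops at an *$\epsilon$-solution*, which we take to mean $g,\|r_p\|,\|r_d\|\le\epsilon$, or when $\|(\lambda,\omega)\|_1>\Upsilon$. Algorithm 2 of [2] adds fixed upper bounds on the residuals to $\mathcal N$. Below, "the algorithm" means either one, with any of the three functions $\psi$.

For $\Gamma\ge2n$, let $\mathcal R$ be the set of points with

$$\lambda_{ji}\omega_{ji}\ge g/\Gamma,\qquad \|r_p\|,\|r_d\|\le\Gamma g,\qquad \|(\lambda,\omega)\|_1\le\Gamma.$$

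In $\mathcal R$, all eigenvalues are at least $g/\Gamma^2$. A point of $\mathcal N$ that is not an $\epsilon$-solution has $g\ge\epsilon\min(1,\gamma_p,\gamma_d)$. Hence, for some $\Gamma$ independent of $\epsilon$, every nonterminal iterate lies in $\mathcal R$, and its direction satisfies

$$\|A\Delta x\|\le\Gamma g,\qquad \|A^T\Delta y+\Delta z\|\le\Gamma g. \tag{5}$$

A point is *$s$-accurate* if $g\le s$ and $\|r_p\|,\|r_d\|\le\Gamma s$. It is *separated* if

$$\lambda_{j1}\ge(1+1/\Gamma)\lambda_{j2},\qquad \omega_{j2}\ge(1+1/\Gamma)\omega_{j1}\qquad(j=1,\dots,n).$$

This is a quantitative form of the ordering in [2, Remark 3.1]. That ordering makes the Schur complement positive definite, so (2), (3) has a unique solution [2, § 3].

### 2.2 The Example

Identify $x\in\mathbb R^3$ with the matrix $\begin{pmatrix}x_0+x_1&x_2\\x_2&x_0-x_1\end{pmatrix}$. The blocks of a point become commuting positive definite matrices

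$$X_j=\begin{pmatrix}\xi_j&\tau_j\\ \tau_j&t_j\end{pmatrix},\qquad Z_j=\begin{pmatrix}u_j&-\eta_j\\-\eta_j&\rho_j\end{pmatrix},$$

with eigenvalues $\lambda_{ji}$, $\omega_{ji}$, and $g=\sum_j\operatorname{tr}X_jZ_j$. For $n\ge3$, problem $P_n$ is

$$\min\ t_n/2\quad\text{s.t.}\quad \xi_j=1,\ X_j\succeq0\ \ (j\le n),\qquad \tau_1=0,\qquad \tau_{j+1}=t_j\ \ (j<n).$$

Its constraints say that $t_1\ge0$ and $t_{j+1}\ge t_j^2$. After $y$ is eliminated, the dual equations are

$$\rho_j=2\eta_{j+1}\quad(j<n),\qquad \rho_n=1.$$

A strictly feasible pair is given by $t_j=\eta_j=1/2$ and $u_j=\rho_j=1$. An optimal pair is given by $X_j^*=\operatorname{Diag}(1,0)$, $Z_j^*=0$ for $j<n$, and $Z_n^*=\operatorname{Diag}(0,1)$. Put

$$\kappa_j=2^{j-n},\qquad \kappa=\kappa_1\le1/4.$$

**Lemma 2.1** *For small $s$, every $s$-accurate point of $P_n$ satisfies*

$$t_j=O(s^{\kappa_j}),\qquad \rho_j=O(s^{1-\kappa_j}),\qquad u_j=O(s).$$

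*In particular, $(X,Z)\to(X^*,Z^*)$ as $s\to0$. A point of $\mathcal R$ with small gap is separated and has $t_j\asymp g^{\kappa_j}$, $\rho_j\asymp g^{1-\kappa_j}$.*

**Proof:** Let $(X^\circ,Z^\circ)$ be a fixed feasible pair. The differences $X-X^\circ$ and $Z-Z^\circ$ are within $O(s)$ of the orthogonal spaces $\ker A$ and $\operatorname{range}A^T$. Thus

$$\sum_j\operatorname{tr}(X_j-X_j^\circ)(Z_j-Z_j^\circ)=O(s)(1+\|X\|+\|Z\|).$$

With the strictly feasible pair, this shows that $X$ and $Z$ are bounded. With the optimal pair, it then gives $t_n+\sum_ju_j=O(s)$. The inequalities $\tau_j^2\le\xi_jt_j$ and $\eta_j^2\le u_j\rho_j$ give

$$t_{j-1}=O(\sqrt{t_j}+s),\qquad \rho_{j-1}=O(\sqrt{s\rho_j}+s).$$

The upper bounds follow by downward induction.

In $\mathcal R$ we may take $s=g$. Also $X_j\succeq(g/\Gamma)Z_j^{-1}$, so $t_j\rho_j\ge g/\Gamma$, which gives the lower bounds. Finally, $\lambda_{j1}\to1$, $\lambda_{j2}\to0$, and $\omega_{j2}/\omega_{j1}\ge\lambda_{j1}/(\Gamma\lambda_{j2})$. ■

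Since $X_j\to\operatorname{Diag}(1,0)$, we can choose the common eigenbasis of $X_j,Z_j$ so that it tends to the standard basis. In that eigenbasis,

$$\Delta X_j=\begin{pmatrix}\Delta\lambda_{j1}&d_j\varphi_j\\ d_j\varphi_j&\Delta\lambda_{j2}\end{pmatrix},\quad \Delta Z_j=\begin{pmatrix}\Delta\omega_{j1}&-e_j\varphi_j\\-e_j\varphi_j&\Delta\omega_{j2}\end{pmatrix},\quad |\varphi_j|=\|\Delta q_j\|. \tag{6}$$

## 3 The Newton System

Here we bound the direction, first for a general problem and then for $P_n$. The first estimate adapts the usual scaling argument for infeasible methods [7, 13].

For a block $v=(v_0;\bar v)$, put $v_\pm=v_0\pm q_j^T\bar v$ and $v_\perp=\bar v-(q_j^T\bar v)q_j$. Define

$$\|v\|_x^2=\sum_j\Big(\frac{v_{j+}^2}{\lambda_{j1}^2}+\frac{v_{j-}^2}{\lambda_{j2}^2}+\frac{2\|v_{j\perp}\|^2}{\lambda_{j1}\lambda_{j2}}\Big),$$

and define $\|v\|_z$ with $\omega$ in place of $\lambda$. Let $\delta=\|\Delta x\|_x+\|\Delta z\|_z$. At a separated point $d_j\asymp\lambda_{j1}$, so

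$$|\Delta\lambda_{ji}|\le\delta\lambda_{ji},\qquad |\Delta\omega_{ji}|\le\delta\omega_{ji},\qquad \|\Delta q_j\|=O\big(\delta\sqrt{\lambda_{j2}/\lambda_{j1}}\big). \tag{7}$$

**Lemma 3.1** *Let $w\in\mathcal R$ be separated, and let a direction satisfy (3). If $\Delta x+f\in\ker A$ and $\Delta z+\tilde f\in\operatorname{range}A^T$, then*

$$\delta=O\big(\|\mu\mathbf 1-\Lambda\omega\|/g+\|f\|_x+\|\tilde f\|_z\big).$$

*In particular, $\delta=O(1)$ if (5) holds and $0\le\mu\le g$.*

**Proof:** Let $D$ be the symmetric operator that multiplies $v_{j+}$, $v_{j-}$, $v_{j\perp}$ by $\sqrt{\lambda_{j1}/\omega_{j1}}$, $\sqrt{\lambda_{j2}/\omega_{j2}}$, $\sqrt{d_j/e_j}$, respectively. We have $\lambda_{ji}\omega_{ji}\asymp g$, and separation gives

$$d_j/e_j\asymp\lambda_{j1}/\omega_{j2}\asymp\lambda_{j1}\lambda_{j2}/g\asymp g/(\omega_{j1}\omega_{j2}).$$

Hence $\|D^{-1}v\|\asymp\sqrt g\,\|v\|_x$ and $\|Dv\|\asymp\sqrt g\,\|v\|_z$.

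The $\perp$ components of $D^{-1}\Delta x+D\Delta z$ vanish. By (3), its $\pm$ components are $(\mu-\lambda_{ji}\omega_{ji})/\sqrt{\lambda_{ji}\omega_{ji}}$. The vectors $D^{-1}(\Delta x+f)$ and $D(\Delta z+\tilde f)$ are orthogonal, so neither is longer than their sum. This proves the estimate.

Under (5), we can take $f,\tilde f=O(g)$. Their local norms are $O(1)$, because all eigenvalues are at least $g/\Gamma^2$. ■

Write $E=\|\Delta\lambda\|^2+\|\Delta\omega\|^2+\|\Delta q\|^2$.

**Lemma 3.2** *For $P_n$, let $w\in\mathcal R$ have small gap, and let a direction satisfy (3) and (5) with $0\le\mu\le g$. Then $\Delta t_j=O(t_j)$, $\Delta\rho_j=O(\rho_j)$, $\Delta u_j=O(g)$, and*

$$\|\Delta X\|+\|\Delta Z\|+\sqrt E=O(\delta g^\kappa+g)=O(g^\kappa).$$

**Proof:** We have $\|\Delta x\|_x^2=\sum_j\|X_j^{-1/2}\Delta X_jX_j^{-1/2}\|^2$, and similarly for $z$. Therefore

$$|\Delta t_j|\le\delta t_j,\quad |\Delta\rho_j|\le\delta\rho_j,\quad |\Delta u_j|\le\delta u_j,\quad |\Delta\eta_j|\le\delta\sqrt{u_j\rho_j}.$$

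By (5), the quantities $\Delta\xi_j$, $\Delta\tau_1$, $\Delta\tau_{j+1}-\Delta t_j$ and $\Delta\rho_n$ are $O(g)$. Lemmas 2.1 and 3.1 now bound $\Delta X$ and $\Delta Z$. The bound on $E$ follows from (6) and $d_j\to1/2$. ■

## 4 An Upper Bound

We now make the step size argument of [6] and [2, § 4] quantitative. The problem in this section is arbitrary.

**Lemma 4.1** *At a separated nonterminal iterate, $\hat\alpha\ge c\min(1,g/E)$.*

**Proof:** Take a common step size $\alpha\le c\min(1,g/E)$. By Lemma 3.1 and (7), the eigenvalues stay positive for small $c$. Each product $\lambda_{ji}\omega_{ji}$ becomes

$$(1-\alpha)\lambda_{ji}\omega_{ji}+\alpha\sigma_1g/2n+O(\alpha^2g).$$

For small $c$, the centrality condition is therefore preserved, and

$$(1-\alpha+\alpha\sigma_1/2)g\le g'\le(1-\alpha(1-\sigma_2))g.$$

The $j$th block of $x'-x-\alpha\Delta x$ is

$$\big(0;\ (d_j+\alpha\Delta d_j)(q_j'-q_j-\alpha\Delta q_j)+\alpha^2\Delta d_j\Delta q_j\big), \tag{8}$$

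which is $O(\alpha^2E)$. Thus $\|r_p'\|\le(1-\alpha)\|r_p\|+Cc\,\alpha g$.

If $\gamma_p\|r_p\|\le g$, this gives $\gamma_p\|r_p'\|\le g'$ for small $c$. Otherwise $\|r_p\|\le\epsilon$ and $g<\gamma_p\epsilon$, so $\|r_p'\|\le\epsilon$ for small $c$. The fixed residual bound of Algorithm 2 is preserved because $g\le\Gamma^2$. The same argument applies to $r_d$. ■

**Theorem 4.1** *If all nonterminal iterates are separated, the algorithm meets one of its two stopping tests within $O(1/\epsilon)$ iterations.*

**Proof:** Lemma 3.1 and (7) give $E=O(1)$. By Lemma 4.1 and (4), $g'\le(1-cg)g$, so $1/g'\ge1/g+c$. At nonterminal iterates, $1/g=O(1/\epsilon)$. ■

## 5 Lower Bounds

From now on, the problem is $P_n$. The lower bounds apply to more steps than the algorithm allows.

Let $w\in\mathcal R$ have gap $g$, and let $w'$ be any $g$-accurate point.

- We call $w\to w'$ an *eigenvalue step* if the eigenvalues of each $X_j'$ are $\lambda_{ji}+\alpha\Delta\lambda_{ji}$ $(i=1,2)$, in either order, for some $\alpha\in[0,1]$ and some direction with $\|A\Delta x\|\le\Gamma g$.
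- The step is *regular* if, in addition, the direction satisfies (3) and (5) with $2n\mu/g\in[1/\Gamma,1-1/\Gamma]$, and the eigenvalues of each $Z_j'$ are $\omega_{ji}+\beta\Delta\omega_{ji}$, in either order, for some $\beta\in[0,1]$.

No update rule is imposed on $q$ or $y$. For large enough $\Gamma$, every step of the algorithm is regular.

We bound the squared movements in terms of $\sum\alpha_k$ in §§ 5.1, bound $\sum\alpha_k$ in §§ 5.2, and combine the two in §§ 5.3.

### 5.1 Movement of the Eigenvalues

Put $T_j=\operatorname{tr}X_j-1$. Then $T_j=t_j+O(g)$, and an eigenvalue step gives $T_j'=T_j+\alpha\Delta T_j$ exactly. Define

$$\begin{aligned}F(X)&=-\sum_{j=2}^n\big[\det(X_j-I)+T_{j-1}^2\big]\\&=\sum_{j=2}^n\big[(\xi_j-1)(1-t_j)+(\tau_j-T_{j-1})(\tau_j+T_{j-1})\big].\end{aligned} \tag{9}$$

By the first line, $F$ depends only on the eigenvalues, so no rotation can change it. In the second line, the first factor of each product is a linear combination of primal residuals. Hence $F=O(s)$ at $s$-accurate points with small $s$.

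**Lemma 5.1** *An eigenvalue step from a point with small gap satisfies $\alpha\|\Delta X\|=O(\sqrt g)$. If it is regular, then, for a fixed constant $C$,*

$$\alpha^2\|\Delta X\|^2\le C\big(F(X)-F(X')\big)+O(\alpha g). \tag{10}$$

**Proof:** Let $Y=X+\alpha\Delta X$. The first factors in the second line of (9), and their derivatives, are $O(g)$. So

$$F(Y)=F(X)+O\big(\alpha g(1+\|\Delta X\|)\big).$$

By (6), the diagonal entries of $Y_j$ in the eigenbasis of $X_j$ are the eigenvalues of $X_j'$. Thus $\operatorname{tr}Y_j=\operatorname{tr}X_j'$ and $\det(Y_j-I)=\det(X_j'-I)-\alpha^2d_j^2\varphi_j^2$. Consequently,

$$\alpha^2\sum_{j\ge2}d_j^2\varphi_j^2=F(Y)-F(X').$$

The eigenbases tend to the standard basis, so $|\Delta\tau_j|\le|d_j\varphi_j|+o(1)\|\Delta X\|$. Also $\Delta\xi_j$, $\Delta\tau_1$ and $\Delta t_{j-1}-\Delta\tau_j$ are $O(g)$. Hence

$$\|\Delta X\|^2\le C\Big(\sum_{j\ge2}d_j^2\varphi_j^2+(\Delta t_n)^2+g^2\Big).$$

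These three relations give

$$\alpha^2\|\Delta X\|^2\le C\big(F(X)-F(X')\big)+O\big(\alpha g+\alpha g\|\Delta X\|+\alpha^2(\Delta t_n)^2\big).$$

Both points are $g$-accurate. So $F(X)$, $F(X')$ and $\alpha\Delta t_n=T_n'-T_n-\alpha\Delta\xi_n$ are all $O(g)$, and the first assertion follows. For a regular step, Lemma 3.2 gives $\|\Delta X\|=O(1)$ and $\Delta t_n=O(g)$, which proves (10). ■

### 5.2 Sum of the Step Sizes

By (10), a fast run would need a large value of $\sum\alpha_k$ while the gap changes little. Since $\beta$ may be much smaller than $\alpha$, we have to exclude this.

For $j<n$, put $a_j=\Delta T_j/T_j$ and $\chi_j=2-2^{1-j}$, and define

$$M_j=\frac{2^{n-j}}{\chi_j}\,T_j^2\prod_{j<i<n}T_i,\qquad W=M_{n-1},\qquad \tilde W=\frac{(\operatorname{tr}Z_{n-1})^2}{2\chi_{n-1}}.$$

The quantities $W$ and $\tilde W$ are nearly equal, although one is updated with $\alpha$ and the other with $\beta$.

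**Lemma 5.2** *For a regular step between points of $\mathcal R$ with small gap, the following hold.*

1. *$M_j\asymp g$ and $\tilde W=W+o(g)$. Up to $o(g)$, the number $g/2n$ is a fixed convex combination of $\omega_{11},\dots,\omega_{n1},\lambda_{n2},M_1,\dots,M_{n-1}$.*
2. *For $H\in\{\lambda_{n2},M_1,\dots,M_{n-2}\}$,*
$$H'\le(1-\alpha)H+\alpha(\mu+o(g)),\qquad W'\ge(1-\alpha)W+\alpha(\mu-o(g)).$$
3. *The inequalities of item 2 hold for $H=\omega_{j1}$, with $\beta,\tilde W$ in place of $\alpha,W$.*
4. *$2Wa_{n-1}=\mu-W+o(g)$.*

**Proof:** We use Lemmas 2.1 and 3.2 throughout. By (3) and (6), the matrix $\Delta(X_jZ_j)$ has, in the eigenbasis, diagonal entries $\mu-\lambda_{ji}\omega_{ji}$ and off-diagonal entries $\varphi_j(\lambda_{j1}\omega_{j1}-\lambda_{j2}\omega_{j2})/2=o(g)$. So in the standard basis,

$$X_jZ_j=\operatorname{Diag}(\lambda_{j1}\omega_{j1},\lambda_{j2}\omega_{j2})+o(g),\qquad X_jZ_j+\Delta(X_jZ_j)=\mu I+o(g). \tag{11}$$

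Let $m_j=t_j\rho_j$ and $m_0=0$. The $(2,2)$ entry of $X_jZ_j$ is $m_j-\tau_j\eta_j$. The constraints and their derivatives hold up to $O(g)$, and $\tau_j,\eta_j,\Delta\tau_j,\Delta\eta_j$ are $o(1)$. Hence $\tau_j\eta_j=m_{j-1}/2+o(g)$ and $\Delta(\tau_j\eta_j)=\Delta m_{j-1}/2+o(g)$. Since $\chi_j=1+\chi_{j-1}/2$ and $\chi_0=0$, (11) gives

$$\lambda_{j2}\omega_{j2}=m_j-m_{j-1}/2+o(g),\qquad m_j+\Delta m_j=\chi_j\mu+o(g). \tag{12}$$

The $(1,2)$ entries of (11) for block $j+1$ give, for $j<n$,

$$\rho_j=2T_j\rho_{j+1}+O(g),\qquad \Delta\rho_j=2\Delta(T_j\rho_{j+1})+O(g).$$

Here $g=o(\rho_j)$, $g=o(T_j)$ and $a_j=O(1)$. Starting from $\rho_n=1+O(g)$ and $\Delta\rho_n=O(g)$, we obtain

$$\rho_j=(1+o(1))\,2^{n-j}T_j\cdots T_{n-1},\qquad \Delta\rho_j/\rho_j=a_j+\dots+a_{n-1}+o(1). \tag{13}$$

Thus $m_j=\chi_jM_j+o(g)$ and $\tilde W=W+o(g)$. By (12),

$$M_j(2a_j+a_{j+1}+\dots+a_{n-1})=\mu-M_j+o(g). \tag{14}$$

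The case $j=n-1$ is item 4.

Since $\lambda_{j1},\omega_{n2}=1+o(1)$, (12) also gives

$$g=\sum_j\omega_{j1}+\lambda_{n2}+\chi_{n-1}M_{n-1}+\frac12\sum_{j\le n-2}\chi_jM_j+o(g).$$

The coefficients sum to $n+1+\sum_{j<n}(\chi_j-\chi_{j-1}/2)=2n$. This proves item 1.

The traces are updated linearly, so

$$M_j'=M_j(1+\alpha a_j)^2\prod_{j<i<n}(1+\alpha a_i).$$

For $j=n-1$, the term quadratic in $\alpha$ is nonnegative, and (14) gives the inequality for $W$. For $j\le n-2$, each term of degree at least two in $\alpha$ contains a factor $\alpha a_i$ with $i\le n-2$. By Lemma 5.1, that factor is $O(\sqrt g/T_i)=O(g^{1/4})$. These terms therefore contribute $\alpha\cdot o(g)$, and (14) gives the inequality for $M_j$.

By (13), the relative derivative of $\operatorname{tr}Z_{n-1}$ is $a_{n-1}+o(1)$. So $\tilde W'\ge\tilde W(1+2\beta(a_{n-1}+o(1)))$, and item 4 gives the inequality for $\tilde W$.

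Finally, $\Delta\omega_{n2}$ and $\Delta\lambda_{j1}$ are $o(1)$. Hence (3) gives $\lambda_{n2}+\Delta\lambda_{n2}=\mu+o(g)$ and $\omega_{j1}+\Delta\omega_{j1}=\mu+o(g)$. The remaining inequalities follow, because $\lambda_{n2}'$ and $\omega_{j1}'$ are the smaller eigenvalues of their matrices. ■

**Lemma 5.3** *There are constants $\zeta,\vartheta,c>0$ with the following property. In a sequence of regular steps within $\mathcal R$ with $g_0\le\zeta$, every step with $g_k\le\vartheta g_0$ satisfies*

$$T_{n-1}^{k+1}\le(1-c\alpha_k)\,T_{n-1}^k.$$

**Proof:** Choose $L>1$ with $L^2(1-1/\Gamma)<1$. Since $\mu\asymp g\asymp W$, item 2 of Lemma 5.2 gives, for small $\zeta$ and a constant $p\in(0,1)$,

$$H'-LW'\le(1-\alpha)(H-LW),\qquad W'\ge(1-p\alpha)W\ge(1-\alpha)^pW.$$

Iterating these inequalities, we get

$$H_k-LW_k\le H_0\prod_{l<k}(1-\alpha_l)\le H_0(W_k/W_0)^{1/p}=O(\vartheta^{1/p-1}g_k).$$

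Item 3 gives the same bound for $\omega_{j1}-L\tilde W$. By item 1, $g_k/2n\le L^2W_k$ when $\vartheta$ and $\zeta$ are small. Hence $\mu_k\le L^2(1-1/\Gamma)W_k$, and item 4 gives $a_{n-1}\le-c$. ■

### 5.3 Number of Iterations

Lemmas 5.1 and 5.3 lead to the following lower bounds.

**Theorem 5.1** *Fix $n\ge3$ and $\Gamma$. There are $c,\zeta>0$ such that the following holds for $P_n$. Let $w^0,\dots,w^{K-1}\in\mathcal R$, and let $w^K$ be $\epsilon$-accurate, where $\epsilon\le c\min(1,g_0)$.*

*(a) If all steps are eigenvalue steps and $g_0\le\zeta$, then $K\ge c\,\epsilon^{-(1/2-\kappa)}$.*

*(b) If all steps are regular, then $K\ge c\,\epsilon^{-(1-2\kappa)}$.*

**Proof:** We may assume that $w^K$ is the first $\epsilon$-accurate point. Then $g_k>\epsilon$ for $k<K$.

We first reduce (b) to the case $g_0\le\zeta$. Otherwise, consider the step $w\to w'$ with $g>\zeta\ge g'$. All eigenvalues at $w$ are at least $\zeta/\Gamma^2$. By (3),

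$$\Delta\lambda_{1i}/\lambda_{1i}+\Delta\omega_{1i}/\omega_{1i}\ge-1\qquad(i=1,2).$$

So for each $i$, one of $\lambda_{1i},\omega_{1i}$ keeps at least half of its value. Thus two of the four eigenvalues of $X_1',Z_1'$ are at least $\zeta/2\Gamma^2$, whereas only one of the four eigenvalues of $X_1^*,Z_1^*$ is nonzero. By Lemma 2.1, $w'$ is not $s_0$-accurate, for some constant $s_0$. For $\epsilon<s_0$, it follows that $w'\ne w^K$ and $g'>s_0$. We may therefore start the sequence at $w'$.

Now let $g_0\le\zeta$. Let $B>1$ be a constant, and let $l$ be the first index with $g_l<B\epsilon$. Then $1\le l\le K$ when $c$ is small relative to $1/B$. Since $\kappa<1/2$, Lemmas 2.1 and 5.1 give

$$T_1^l\ge T_1^{l-1}-O(\sqrt{g_{l-1}})\ge c_1(B\epsilon)^\kappa,\qquad T_1^K\le C_1\epsilon^\kappa,$$

where $c_1,C_1$ do not depend on $B$. Fix $B$ with $c_1B^\kappa\ge C_1+1$. Then

$$\sum_{k=l}^{K-1}\alpha_k\|\Delta X^k\|\ge\epsilon^\kappa/\sqrt2. \tag{15}$$

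Each term is $O(\sqrt\epsilon)$ by Lemma 5.1. This proves (a).

For (b), take $c$ so small that $B\epsilon\le\vartheta g_0$. For $l\le k<K$ we have $T_{n-1}^k\asymp\sqrt\epsilon$. Lemma 5.3 therefore gives $\sum_{k=l}^{K-2}\alpha_k=O(1)$, and $\alpha_{K-1}\le1$. Summing (10), we obtain

$$\sum_{k=l}^{K-1}\alpha_k^2\|\Delta X^k\|^2\le C\big(F(X^l)-F(X^K)\big)+O(\epsilon)=O(\epsilon).$$

By (15) and the Cauchy–Schwarz inequality, $\epsilon^{2\kappa}=O(K\epsilon)$. ■

**Theorem 5.2** *Fix $n\ge3$ and the parameters of the algorithm, with $\Upsilon\ge n+2$. There are $c,C,\zeta>0$ such that the following holds on $P_n$, for every starting point in the algorithm's neighborhood, every $\epsilon\le c\min(1,g_0)$, and every permitted choice of step sizes.*

*(a) Reaching an $\epsilon$-solution takes at least $c\,\epsilon^{-(1-2^{2-n})}$ iterations.*

*(b) If $g_0\le\zeta$, all nonterminal iterates are separated, and an $\epsilon$-solution is reached within $C\epsilon^{-(1-2^{2-n})}$ iterations.*

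**Proof:** Part (a) is a case of Theorem 5.1(b).

For (b), an iterate that is not an $\epsilon$-solution is $g$-accurate with $g\le\zeta$. By Lemma 2.1, it has $\|(\lambda,\omega)\|_1=n+1+o(1)\le\Upsilon$. So it is nonterminal, lies in $\mathcal R$, and is separated. Lemma 3.2 gives $E=O(g^{2\kappa})$. By Lemma 4.1 and (4), $g'\le(1-cg^{1-2\kappa})g$. Hence $g^{-(1-2\kappa)}$ grows by at least a constant in each iteration. ■

Since $n$ is arbitrary, the exponent 1 in Theorem 4.1 cannot be lowered, even with constants that depend on the problem and the starting point.

Problem $P_n$ is not strictly complementary, but assuming strict complementarity does not give a polynomial bound.

**Corollary 5.1** *Add $\frac\epsilon2\sum_{j<n}t_j$ to the objective of $P_n$. The new problem is strictly feasible and satisfies all assumptions of [2, Theorem 3.1]. Theorem 5.2 holds for it, with constants independent of $\epsilon$. For $n=3$, $\epsilon=2^{-\ell}$ and a fixed small initial gap, the data have $O(\ell)$ bits and the algorithm takes $\Theta(2^{\ell/2})$ iterations.*

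**Proof:** The dual equations become $\rho_j=2\eta_{j+1}+\epsilon$ for $j<n$, so strict feasibility persists. The solution is $X^*$, with $Z_j=\operatorname{Diag}(0,\epsilon)$ for $j<n$ and $Z_n=Z_n^*$. It is strictly complementary, and the eigenvalues in each block are distinct. It is primal nondegenerate, because the tangent coordinates $(\xi_j,\tau_j)$ are mapped by $A$ onto $\mathbb R^{2n}$. It is dual nondegenerate, because the images under $A$ of the individual blocks $X_j^*$ are distinct coordinate vectors.

The residuals of the two problems differ by $O(\epsilon)$, and $\epsilon=O(g)$ until an $\epsilon$-solution is reached. After enlarging $\Gamma$, a run on the new problem is therefore a sequence of regular steps for $P_n$, and its $\epsilon$-solutions are $\epsilon$-accurate for $P_n$. The constant in Lemma 4.1 does not depend on $\mathbf c$. So the proof of Theorem 5.2 applies. ■

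## 6 Modified Q Methods

Two changes to the algorithm suggest themselves. We let the centering parameter tend to one in §§ 6.1, and we drop the neighborhood in §§ 6.2.

### 6.1 Varying the Centering Parameter

Theorem 5.1(a) covers every choice of $\mu$, and every corrector that changes only the right side of (3), provided the iterates stay in $\mathcal N$ and the gap does not increase. Its exponent is attained.

**Proposition 6.1** *Start at the point on the central path of $P_n$ with small parameter $\mu_{-1}$. Take unit Newton steps with*

$$\mu_k=(1-h_k)\mu_{k-1},\qquad h_k=c\,\mu_{k-1}^{1/2-\kappa},$$

*where $c$ is small. Then the iterates stay in $\mathcal N$, the gap decreases, and an $\epsilon$-solution is reached in $O(\epsilon^{-(1/2-\kappa)})$ iterations.*

**Proof:** We show by induction that $w^k\in\mathcal R$, that $\gamma_p\|r_p\|,\gamma_d\|r_d\|\le g$, and that

$$\|\mu_{k-1}\mathbf 1-\Lambda\omega\|/g+\|f\|_x+\|\tilde f\|_z=O(h_k^2) \tag{16}$$

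for some $f,\tilde f$ with $A(x-f)=\mathbf b$ and $z-\tilde f\in\mathbf c+\operatorname{range}A^T$. This is clear for $k=0$.

Assume it for $k$. Since $h_k$ is small, the left side of (16) is at most $h_k$, and Lemma 3.1 gives $\delta=O(h_k)$. By (7), the new products are $\mu_k(1+O(h_k^2))$. So centrality holds and the gap decreases.

For the new point, take $f=x'-x-\Delta x$. Put $s_j=\sqrt{\lambda_{j2}/\lambda_{j1}}$. By (7) and (8), $f_j$ has norm $O(\delta^2\lambda_{j1}s_j)$, and its component along $q_j$ is $O(\delta^2\lambda_{j1}s_j^2)$. Since $\|q_j'-q_j\|=O(s_j)$, the latter bound also holds along $q_j'$. Hence $\|f\|_{x'}=O(\delta^2)$. The dual estimate is symmetric, because $\omega_{j1}/\omega_{j2}\asymp s_j^2$. This proves (16) for $k+1$.

By (8) and Lemma 3.2, the new residuals are $O(E)=O(c^2g+g^2)$. They satisfy the required bounds when $c$ and $\mu_{-1}$ are small. Lemma 2.1 bounds the new eigenvalues, which completes the induction. Finally, $\mu_k^{-(1/2-\kappa)}$ grows by at least a constant in each step. ■

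### 6.2 Dropping the Neighborhood

The experiments in [2, § 6] use a simpler rule. They set $\mu=\sigma g/2n$ with $\sigma=1/4$. The step sizes $\alpha,\beta$ are $0.99$ times the largest steps that keep the eigenvalues nonnegative, truncated at 1, and $\gamma=\sqrt{\alpha\beta}$. Theorem 5.1 need not apply to this rule, but the rule has no bound of the form $\operatorname{poly}(n)\log(1/\epsilon)$ either.

**Theorem 6.1** *Fix $n\ge3$, $\sigma\in(0,1)$ and one of the three functions $\psi$. There are starting points arbitrarily close to the solution of $P_n$ from which this rule always takes unit steps and converges, but needs at least $2^{n-3}\log_2(1/\epsilon)$ iterations to reach an $\epsilon$-solution, for all $\epsilon$ below a threshold depending on the start.*

**Proof:** We rescale the iteration and find an orbit that approaches a fixed point.

Write $q_j=(\cos2\theta_j;\sin2\theta_j)$. Omitting the block index, we have

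$$\xi=\lambda_1\cos^2\theta+\lambda_2\sin^2\theta,\quad t=\lambda_1\sin^2\theta+\lambda_2\cos^2\theta,\quad \tau=(\lambda_1-\lambda_2)\sin\theta\cos\theta,$$

$$\rho=\omega_1\sin^2\theta+\omega_2\cos^2\theta,\qquad \eta=(\omega_2-\omega_1)\sin\theta\cos\theta.$$

We take $\theta_1=0$, which is preserved by the linearization of $\tau_1=0$. For $s>0$, introduce variables $v=(L,S,U,R,V)$, with $V_1=0$, by

$$\lambda_{j1}=L_j,\quad \lambda_{j2}=s^{\kappa_j}S_j,\quad \omega_{j1}=sU_j,\quad \omega_{j2}=s^{1-\kappa_j}R_j,\quad \theta_{j+1}=s^{\kappa_j}V_{j+1}.$$

Eliminate $y$ and divide each central path equation by its leading power of $s$. The resulting equations are analytic in $v$ and $h=s^\kappa$. With $m=\mu/s$, at $h=0$ they read

$$\begin{gathered}L_j=1,\qquad R_n=1,\qquad L_jU_j=S_jR_j=m,\\ L_{j+1}V_{j+1}=S_j+L_jV_j^2,\qquad R_j=2R_{j+1}V_{j+1}\qquad(j<n).\end{gathered} \tag{17}$$

The Jacobian of (17) is nonsingular when $L=\mathbf 1$ and $S,R>0$. Indeed, a kernel vector has $\Delta L=\Delta U=0$ and $\Delta R_n=0$. The second line of (17) then gives

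$$\sum_{j<n}\Delta S_j\Delta R_j=\sum_{j<n}\Delta V_{j+1}(\Delta R_j-2V_{j+1}\Delta R_{j+1})=2\sum_{j<n}R_{j+1}(\Delta V_{j+1})^2.$$

But $\Delta S_j\Delta R_j=-(S_j/R_j)(\Delta R_j)^2$, so the kernel vector is zero.

Let $\Phi(v,h)$ be the result of a unit step with $m=\frac\sigma{2n}\sum_j(L_jU_j+S_jR_j)$, expressed in the variables belonging to the new scale $\nu s$. The number $\nu\in(1/4,1)$ is chosen below. Each $\psi$ is analytic near zero, with $\psi(u)=u+O(u^3)$. So $\Phi$ is analytic near $(v,0)$ wherever the Jacobian of (17) is nonsingular, and $\Phi(\cdot,0)$ is a rescaled Newton step for (17).

Put $\pi_j=\nu^{\kappa_j}$ and $\tilde\pi_j=\nu^{1-\kappa_j}$. A point with $L=\mathbf 1$ and $R_n=1$ is fixed by $\Phi(\cdot,0)$ if the Newton step multiplies $U_j$ by $\nu$, both $S_j$ and $V_{j+1}$ by $\pi_j$, and $R_j$ by $\tilde\pi_j$. For $m=1$, this means

$$\nu U_j=1,\qquad (\pi_j+\tilde\pi_j-1)S_jR_j=1, \tag{18}$$

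$$\pi_jV_{j+1}=\pi_jS_j+(2\pi_{j-1}-1)V_j^2,\qquad R_{j+1}V_{j+1}=b_jR_j\qquad(j<n), \tag{19}$$

where $b_j=\tilde\pi_j/\big(2(\pi_j+\tilde\pi_{j+1}-1)\big)$. All coefficients are positive. This is because $\pi_j+\tilde\pi_j\ge2\sqrt\nu>1$, $\tilde\pi_{j+1}\ge\tilde\pi_j$, and $\pi_{j-1}\ge\sqrt\nu>1/2$.

Under (18), the condition $m=1$ becomes

$$\frac n\nu+\sum_{j=1}^n\frac1{\pi_j+\tilde\pi_j-1}=\frac{2n}\sigma.$$

The left side equals $2n$ at $\nu=1$, and its term $j=n-1$ tends to infinity as $\nu\downarrow1/4$. So we can choose a root $\nu\in(1/4,1)$.

To solve (18) and (19), define positive numbers $Y_1,\dots,Y_{n-1}$ by

$$\pi_jY_j=\frac{\pi_j}{\pi_j+\tilde\pi_j-1}+(2\pi_{j-1}-1)b_{j-1}Y_{j-1},$$

omitting the last term for $j=1$. For $j=n-1,\dots,1$, put $V_{j+1}=\sqrt{b_jY_j/R_{j+1}}$ and $R_j=Y_j/V_{j+1}$. Take $S$ and $U$ from (18). Substitution verifies (19). We have thus found a fixed point $v^*$ with positive coordinates.

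By Lemma A in the Appendix, for every small $h_0>0$ there is an orbit $v^{k+1}=\Phi(v^k,h_k)$, with $h_k=h_0\nu^{\kappa k}$, that stays within $O(h_0)$ of $v^*$. Along it, each eigenvalue keeps more than a quarter of its value in every step. So the rule does choose $\alpha=\beta=\gamma=1$. The points converge to the solution of $P_n$. With $y^0=0$, the starting point tends to the solution as $h_0\to0$.

Finally, (19) and $\pi_2=\pi_1^2$ show that, at $v^*$,

$$V_3-S_2-V_2^2=-V_2^2(1-\pi_1)^2/\pi_2\ne0.$$

Hence the primal residual $|\tau_3-t_2|$ is at least $c\,h_0^2\nu^{2\kappa k}$ at every iterate $k$. The theorem follows, because $2\kappa\log_2(1/\nu)<2^{3-n}$. ■

## 7 Conclusion and Future Research

With separated eigenvalues, the safeguarded Q method stops in $O(1/\epsilon)$ iterations, and no smaller exponent is valid for all problems. On $P_n$, better step sizes or better eigenvectors do not change the exponent, and adaptive centering only halves it.

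Our constants depend on $n$, and Theorem 6.1 concerns specially chosen starting points. It remains to determine that dependence, and to decide whether the slow orbits of Theorem 6.1 attract an open set.

## Appendix

We prove the form of the stable manifold theorem used in §§ 6.2. The argument is the classical one of Lyapunov and Perron.

**Lemma A** *Let $\Phi(v,h)$ be twice continuously differentiable near $(v^*,0)$, with $\Phi(v^*,0)=v^*$, and let $0<a<1$. For every small $h_0>0$, there is a sequence with $v^{k+1}=\Phi(v^k,h_0a^k)$, $v^k\to v^*$, and $\sup_k\|v^k-v^*\|=O(h_0)$.*

**Proof:** Let $J=\partial_v\Phi(v^*,0)$. Choose $b\in(a,1)$ that is not the modulus of an eigenvalue of $J$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for the eigenvalues of modulus below and above $b$. Give sequences the norm $\sup_kb^{-k}\|e^k\|$. The formula

$$e^k=\sum_{l<k}J^{k-1-l}\Pi_-f^l-\sum_{l\ge k}J^{k-1-l}\Pi_+f^l,$$

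with negative powers taken on the range of $\Pi_+$, defines a bounded linear map $e=Gf$. It satisfies $e^{k+1}=Je^k+f^k$.

Put $N(e)^k=\Phi(v^*+e^k,h_0a^k)-v^*-Je^k$. Then $\|N(0)\|=O(h_0)$, and $N$ has Lipschitz constant $O(h_0)$ on a ball of radius $O(h_0)$. So $GN$ is a contraction of a suitable such ball. Its fixed point $e$ gives $v^k=v^*+e^k$. ■

## References

[1] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton. Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. *SIAM J. Optim.*, 8(3):746–768, 1998.

[2] F. Alizadeh and Y. Xia. The Q method for second-order cone programming. AdvOl-Report No. 2004/15, McMaster University, 2004.

[3] F. Alizadeh and Y. Xia. The Q method for symmetric cone programming. *J. Optim. Theory Appl.*, 149:102–137, 2011.

[4] S. Basu and A. Mohammad-Nezhad. On the central path of semidefinite optimization: degree and worst-case convergence rate. arXiv:2105.06630, 2021.

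[5] E. de Klerk. *Aspects of Semidefinite Programming*. Kluwer, Dordrecht, 2002.

[6] M. Kojima, N. Megiddo, and S. Mizuno. A primal-dual infeasible-interior-point algorithm for linear programming. *Math. Programming*, 61:263–280, 1993.

[7] S. Mizuno. Polynomiality of infeasible-interior-point algorithms for linear programming. *Math. Programming*, 67:109–119, 1994.

[8] F. Permenter. A geodesic interior-point method for linear optimization over symmetric cones. arXiv:2008.08047, 2020.

[9] B. K. Rangarajan. Polynomial convergence of infeasible-interior-point methods over symmetric cones. *SIAM J. Optim.*, 16(4):1211–1229, 2006.

[10] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 10(4):1228–1248, 2000.

[11] A. Wächter and L. T. Biegler. Failure of global convergence for a class of interior point methods for nonlinear programming. *Math. Program.*, 88:565–574, 2000.

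[12] Y. Xia and F. Alizadeh. The Q method for second order cone programming. *Comput. Oper. Res.*, 35:1510–1538, 2008.

[13] Y. Zhang. On the convergence of a class of infeasible interior-point methods for the horizontal linear complementarity problem. *SIAM J. Optim.*, 4(1):208–227, 1994.
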